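# Purely measurable optimal controls and the critical order of growth

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how fast the cost of a Lagrange problem can grow around a strong minimum whose control is nowhere continuous. Growth is measured by the powers $D_2^\kappa$ of an integral distance between controls that goes back to Hestenes. For $C^\infty$ data, mixed constraints with independent control gradients and a normal process, growth of some order $\kappa<3$ forces the control to be $C^\infty$ on an open dense set. This set has full measure if the process is also nonsingular. Conversely, there is a $C^\infty$ problem whose unique minimum is normal and nonsingular, has growth of every order $\kappa>3$, and has a control that is essentially discontinuous at every instant. The case $\kappa=3$ is left open.

**Keywords:** optimal control; measurable optimal controls; strong minima; growth conditions; partial regularity

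**Mathematics Subject Classification:** 49K15, 49N60

## 1. Introduction

In this paper we locate the order of growth at which a smooth optimal control problem can begin to have a purely measurable strong minimum. The question comes from Sánchez Licea [10], whose sufficiency theorems allow the optimal control to be merely measurable and bound the increase of the cost from below by a multiple of a functional $D$. Two examples in [10] have nowhere continuous optimal controls. In the first, the irregular function is part of the data. In the second, the data are analytic but the minimum is only shown to be weak. One may therefore ask whether smooth data, a strong minimum, a growth estimate and a nowhere continuous control can occur together, if necessary with $D$ replaced by a power $D^\kappa$. For normal processes and regular mixed constraints, we prove that they cannot when $\kappa<3$ and that they can when $\kappa>3$.

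Growth estimates are the usual conclusion of second order sufficient conditions, see for example [3, 7, 9], and power growth is closely tied to Hölder stability under perturbations [5]. Regularity of optimal controls, however, has been obtained from other hypotheses. Under coercivity and an isolatedness assumption the optimal control is Lipschitz [6]. For analytic single-input control-affine systems, Sussmann [12] proved that every reachable point is reached by a control that is analytic on an open dense set, and that nothing of the kind holds for $C^\infty$ systems. For smooth single-input systems, Agrachev [1] obtained smoothness on an open dense set under a Lie rank condition, and Boarotto and Sigalotti [2] obtained smoothness off a countable set for generic systems.

Our regularity theorem uses growth in place of analyticity, bracket conditions, genericity and coercivity. It allows any number of controls entering nonlinearly, and its first part needs no Legendre condition. We know of no earlier result that identifies a critical order of growth for partial regularity of optimal controls.

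Several ingredients have precedents. Lifting a trajectory by adjoint arcs and restricting the system to a smaller manifold is Sussmann's method in the analytic category [12, 13]. Here flatness on a manifold of least dimension takes the place of analytic stratification. Deducing fractional differentiability from growth by translations is an idea of Savaré [11], and estimates of that kind for sub-Riemannian minimizers appear in [8]. The step from fractional differentiability to continuity rests on a rearrangement of the control on an interval of length $s$ that costs only $O(s^3)$. This is the origin of the exponent three.

Section 2 contains the problem, the two theorems and two examples on their scope. The regularity theorem is proved in Section 3, by means of six lemmas. Section 4 constructs the nowhere continuous minimum.

## 2. The problem and the main results

Let $T:=[t_0,t_1]$, let $R$ and $S$ be disjoint finite index sets, and put
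$$\mathcal A:=\{(t,x,u)\in T\times\mathbf R^n\times\mathbf R^m\mid \varphi_\alpha(t,x,u)\le0\ (\alpha\in R),\ \varphi_\alpha(t,x,u)=0\ (\alpha\in S)\}.$$
Problem (P) is to minimize
$$I(x,u):=\int_{t_0}^{t_1}L(t,x(t),u(t))\,dt$$
over absolutely continuous $x$ and essentially bounded $u$ such that
$$\begin{cases}\dot x=f(t,x,u)\ \text{ and }\ (t,x,u)\in\mathcal A\quad(\text{a.e. in }T),\\ x(t_0)=\xi_0,\quad x(t_1)=\xi_1,\\ I_i(x,u)\le0\ \ (1\le i\le k),\qquad I_j(x,u)=0\ \ (k<j\le K),\end{cases}$$
where $I_\gamma(x,u):=\int_T L_\gamma(t,x,u)\,dt$. Such processes are *admissible*. Controls that agree almost everywhere are identified. Since $\mathcal A$ is closed, an admissible control can be changed on a null set so that the mixed constraints hold at every instant, as in [10].

An index $\alpha\in R\cup S$ is *binding* at a point of $\mathcal A$ if $\varphi_\alpha$ vanishes there. We assume the following.

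**(A1)** $L$, $L_\gamma$, $f$ and $\varphi$ are $C^\infty$ on $\mathbf R\times\mathbf R^n\times\mathbf R^m$.

**(A2)** At each point of $\mathcal A$, the gradients $\varphi_{\alpha u}$ of the binding constraints are linearly independent.

Let $(x_0,u_0)$ be admissible. We write $*$ for transpose and $\|\cdot\|$ for the supremum norm.

• $\mathcal T(t)$ is the common kernel of the $\varphi_{\alpha u}(t,x_0(t),u_0(t))$ with $\alpha$ binding.

• Set $H:=\rho^*f-\lambda_0L-\sum_{\gamma=1}^K\lambda_\gamma L_\gamma-\mu^*\varphi$. A *multiplier* consists of constants $\lambda_0,\dots,\lambda_K$, an absolutely continuous $\rho$ and a bounded measurable $\mu$ such that, almost everywhere along $(x_0,u_0)$,
$$\dot\rho=-H_x^*,\qquad H_u=0,\qquad \mu_\alpha\ge0,\quad \mu_\alpha\varphi_\alpha=0\quad(\alpha\in R),$$
with $\lambda_0\ge0$, and $\lambda_i\ge0$, $\lambda_iI_i(x_0,u_0)=0$ for $1\le i\le k$.

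• The process is *normal* if it satisfies no abnormal maximum principle. That is, there is no multiplier with $\lambda_0=0$ and $(\rho,\lambda_1,\dots,\lambda_K)\ne0$ such that, for almost every $t$, the value $u_0(t)$ maximizes $H+\mu^*\varphi$ over $\{u\mid(t,x_0(t),u)\in\mathcal A\}$.

• The process is *nonsingular* if it has a multiplier such that, for almost every $t$, the form $H_{uu}$ is nondegenerate on $\mathcal T(t)$ and $\mu_\alpha(t)>0$ for all binding $\alpha\in R$. No uniformity in $t$ is required.

• Let $V(\pi):=(1+|\pi|^2)^{1/2}-1$ and $D_2(u):=\int_TV(u)\,dt$. The process has *growth of order* $\kappa\ge1$ if there are $\theta_1,\theta_2>0$ such that
$$I(x,u)\ge I(x_0,u_0)+\theta_2\,D_2(u-u_0)^\kappa$$
for all admissible $(x,u)$ with $\|x-x_0\|<\theta_1$.

For processes with the same end-points, the functional of [10] is $D=\max\{D_2(\dot x-\dot x_0),D_2(u-u_0)\}$. Thus the conclusion of [10, Theorem 2.1] implies growth of order one.

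**Theorem 2.1** *Assume (A1) and (A2). Let $(x_0,u_0)$ be a normal admissible process with growth of order $\kappa\in[1,3)$. Then:*

*(a) $u_0$ is $C^\infty$ on an open dense subset of $T$.*

*(b) If the process is nonsingular, $u_0$ is $C^\infty$ on an open set of full measure.*

*(c) If $\kappa<2$, then $u_0$ is locally Hölder continuous on $(t_0,t_1)$ with exponent $1/\kappa-1/2$.*

The next theorem shows that (a) and (b) fail for every modulus smaller than cubic.

**Theorem 2.2** *Let $\omega\colon[0,\infty)\to[0,\infty)$ be nondecreasing, with $\omega(s)=o(s^3)$ as $s\to0$. There are $L\in C^\infty(\mathbf R^2)$ and $\xi_1>0$ such that the problem of minimizing $\int_0^1L(t,u)\,dt$ subject to*
$$\dot x=u^2,\qquad x(0)=0,\qquad x(1)=\xi_1$$
*has a unique solution $(x_0,u_0)$, with the following properties.*

*(a) The process is normal and nonsingular.*

*(b) For some $\theta>0$ and all admissible $(x,u)$,*
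$$I(x,u)\ge I(x_0,u_0)+\theta\,\omega\big(\|\dot x-\dot x_0\|_{L^1}+\|u-u_0\|_{L^1}\big).$$

*(c) Each of the sets $\{u_0\ge1\}$ and $\{u_0\le-1\}$ meets every subinterval of $[0,1]$ in positive measure.*

We have $V(\pi)\le|\pi|$, and the argument of $\omega$ in (b) is bounded on the admissible set. Hence the choice $\omega(s)=s^3/\log(e+1/s)$ gives a single problem with growth of every order $\kappa>3$, for $D$ as well as for $D_2$.

**Example 2.3** Part (c) of Theorem 2.1 stops at $\kappa=2$. Minimize $-\int_{-1}^1tu\,dt$ subject to $\dot x=u$, $u^2\le1$ and $x(\pm1)=0$. The discontinuous control $u_0=\operatorname{sign}t$ gives a normal process, and
$$I(x,u)-I(x_0,u_0)=\int_{-1}^1|t||u-u_0|\,dt\ge\tfrac18\|u-u_0\|_{L^1}^2 .$$

**Example 2.4** Normality cannot be dropped. Let $u_0$ be any bounded measurable function and $x_0$ a primitive of it. Take a smooth $L_1(t,x)\ge0$ vanishing exactly on the graph of $x_0$. Under the constraints $\dot x=u$ and $I_1=0$, with the end-points of $x_0$, the only admissible process is $(x_0,u_0)$. It therefore has growth of every order.

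## 3. Proof of Theorem 2.1

The hypotheses of Theorem 2.1 are in force throughout this section. The letter $C$ denotes a constant that may change from line to line, and $|A|$ is Lebesgue measure.

Adjoin time and the running integrals to the state:
$$y:=(t,x,c_0,\dots,c_K),\qquad F:=(1,f,L,L_1,\dots,L_K).$$
We regard $\varphi$ and $\mathcal A$ as given in the variables $(y,u)$. An *arc* is a solution of $\dot y=F(y,u)$ with $(y,u)\in\mathcal A$ almost everywhere. The reference process defines an arc $z_0=(y_0,u_0)$ with $y_0(t_0)=(t_0,\xi_0,0)$.

We first construct feedbacks that preserve the mixed constraints. By (A2), the constraints binding at a given point can be completed by coordinates of $u$ to an $\mathbf R^m$-valued map $g$ with $g_u$ invertible. For $z=(\bar y,\bar u)\in\mathcal A$ near that point, solve $g(y,U)=g(z)+g_u(z)v$ for $U$. A locally finite cover of $\mathcal A$ then gives a map $U(z;y,v)$ that is Borel in $z$ and smooth for $(y,v)$ near $(\bar y,0)$. The neighborhoods and the bounds on derivatives are uniform for $z$ in compact sets. At $(\bar y,0)$ we have $U=\bar u$ and $U_v=\mathrm{Id}$. For each $z$ and $\alpha$,
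$$\text{either }\ \varphi_\alpha(y,U)\equiv\varphi_\alpha(z)+\varphi_{\alpha u}(z)v,\quad\text{or }\ \alpha\in R\text{ and }\varphi_\alpha(y,U)<0\text{ throughout}.\tag{1}$$

Put
$$F_t(y):=F(y,U(z_0(t);y,0)),\qquad M(t):=\partial_yF_t(y_0(t)),$$
and let $\Phi$ solve $\dot\Phi=-\Phi M$ with $\Phi(t_1)=\mathrm{Id}$. An *adjoint arc* is a row vector solution of $\dot P=-PM$ such that $PF_u(z_0(t))$ vanishes on $\mathcal T(t)$ almost everywhere. By (A2) and (1), an adjoint arc satisfies
$$PF_u=\nu^*\varphi_u,\qquad\dot P=-PF_y+\nu^*\varphi_y\tag{2}$$
along $z_0$, where $\nu$ is bounded and measurable and $\nu_\alpha=0$ for nonbinding $\alpha$.

Let $\mathcal P$ be the space of adjoint arcs for which $PF(z_0)$ is almost everywhere constant. Let $\mathcal P_{\bar t}$ be the space of those for which it is almost everywhere constant on each side of $\bar t$. The adjoint arcs form a finite-dimensional space, and step functions that each jump at a single, different time are linearly independent. Hence $\mathcal P_{\bar t}=\mathcal P$ for all but finitely many $\bar t$.

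Growth and normality enter the proof only through the first lemma.

**Lemma 3.1** *For each $\bar t\in(t_0,t_1)$ there are $r,C>0$ with the following property. Let $(\hat y,\hat u)$ be an arc on $J=[a,b]\subset[\bar t-r,\bar t+r]$, with $\hat y(a)=y_0(a)$ and $|(\hat y,\hat u)|\le\|z_0\|_\infty+1$. Put*
$$e:=\hat y(b)-y_0(b),\qquad e^\perp:=\max\{|P(b)e|\mid P\in\mathcal P_{\bar t},\ |P(t_1)|\le1\}.$$
*Then*
$$\int_J|\hat u-u_0|^2\,dt\le C\big(|J||e|+e^\perp\big)^{1/\kappa}.$$

*Proof.* **Two-sided variations.** Consider pairs $(\eta,v)$, both vanishing near $\bar t$, of the following kind. The scalar $\eta$ is Lipschitz with $\eta(t_0)=\eta(t_1)=0$. The function $v$ is bounded and measurable, and $|\varphi_{\alpha u}v|\le C_v|\varphi_\alpha|$ along $z_0$ for all $\alpha$ and some constant $C_v$. The vectors
$$\int_T\Phi\,\big(\dot\eta F(z_0)+F_u(z_0)v\big)\,dt$$
form a subspace $W$.

The annihilator of $W$ is $\{P(t_1)\mid P\in\mathcal P_{\bar t}\}$. Indeed, the functions $\eta$ test the constancy of $PF(z_0)$ on each side of $\bar t$. Every allowed $v$ takes its values in $\mathcal T(t)$. Conversely, any bounded measurable selection of $\mathcal T$ is allowed once it is cut off to the set where $|t-\bar t|$ and all nonzero $|\varphi_\alpha|$ exceed $1/j$. It follows that $e^\perp=\operatorname{dist}(\Phi(b)e,W)$.

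**Needles.** Let $\mathcal C$ be the convex cone generated by the vectors
$$\Phi(\tau)\big[F(y_0(\tau),\bar u)-F(z_0(\tau))\big],$$
where $\tau\in(t_0,t_1)\setminus\{\bar t\}$ is a Lebesgue point of $F(z_0)$ and $(y_0(\tau),\bar u)\in\mathcal A$. Let $\Pi y:=(x,c_1,\dots,c_K)$. Let $\mathcal N\subset\mathbf R^{n+K}$ be the cone defined by $x=0$, $c_j=0$ for $j>k$, and $c_i\ge0$ for those $i\le k$ with $I_i(x_0,u_0)=0$. We claim that
$$\Pi(W+\mathcal C)+\mathcal N=\mathbf R^{n+K}.\tag{3}$$

Otherwise some nonzero covector is nonpositive on $\Pi W$, $\Pi\mathcal C$ and $\mathcal N$. Extended by zeros, it is $P(t_1)$ for some $P\in\mathcal P_{\bar t}$. The $c$-components of $P$ are constant by (2). Write them as $(0,-\lambda_1,\dots,-\lambda_K)$, and write the $x$-component as $\rho^*$. The cone $\mathcal N$ gives the sign and complementarity conditions on the $\lambda_i$, and $\mathcal C$ gives the maximum condition. By (A2), $\mu:=\nu$ is the unique Lagrange multiplier of this maximum, so $\mu_\alpha\ge0$ for $\alpha\in R$. Together with (2), this contradicts normality.

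**Correction.** Fix finitely many pairs whose vectors span $W$, and finitely many needles $(\tau_i,\bar u_i)$ that suffice for (3). Write $B_1\beta$ for the vector of the linear combination $(\eta,v)$ with coefficients $\beta$. Write $B_2l$ for the combination of the needle vectors with coefficients $l\ge0$. Representing each basis vector and its negative by (3), we obtain Lipschitz maps $\beta(h)$, $l(h)\ge0$ and $p(h)\in\mathcal N$, vanishing at $h=0$, with
$$\Pi\big(B_1\beta(h)+B_2l(h)\big)+p(h)=h\qquad(h\in\mathbf R^{n+K}).$$

Fix a closed neighborhood of $\bar t$ on which the chosen pairs vanish and which contains no $\tau_i$, and let $r$ be small. For small $\beta$ and $l$, solve
$$\dot y=(1+\dot\eta(t))\,F\big(y,U(z(t);y,v(t))\big),\qquad y(t_0)=y_0(t_0).$$
Here $z(t)=z_0(t)$, with two exceptions. On $J$ we take $z=(\hat y,\hat u)$. On an interval of length $l_i$ following $\tau_i$ we take $z=(y_0(\tau_i),\bar u_i)$ and $v=0$; these intervals are placed consecutively when times coincide. By (1), the mixed constraints hold. The first component of $y$ is $t+\eta(t)$, so a change of time turns the solution into an arc on $T$. This change is the identity on $J$.

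By Gronwall's inequality, $y-y_0=O(|\beta|+|l|+|e|)$ off $J$ and $y-\hat y=O(|\beta|+|l|)$ on $J$. Across $J$, the difference $y-y_0$ changes by $e+O(|J|(|\beta|+|l|))$. Variation of constants therefore gives
$$y(t_1)-y_0(t_1)=\Phi(b)e+B_1\beta+B_2l+o(|l|)+O\big((|\beta|+|l|+|e|)^2+|J|(|\beta|+|l|)\big),$$
uniformly in $J$ and in the given arc. The left side is continuous in $(\beta,l)$.

Put $\delta:=|J||e|+e^\perp$, and note that $\delta\le C|e|\le C|J|$. Choose $\beta_0=O(|e|)$ with $|\Phi(b)e+B_1\beta_0|=e^\perp$. With $\beta=\beta_0+\beta(h)$ and $l=l(h)$, we get
$$y(t_1)-y_0(t_1)=B_1\beta(h)+B_2l(h)+\mathcal R(h),\qquad|\mathcal R(h)|\le\tfrac12|h|+C_1\delta,$$
provided $|h|$ and $r$ are small. By Brouwer's theorem, $-\Pi\mathcal R$ has a fixed point $h$ in the ball $|h|\le2C_1\delta$. For this $h$,
$$\Pi\big(y(t_1)-y_0(t_1)\big)=-p(h)\in-\mathcal N.$$
The inactive isoperimetric inequalities persist when $r$ is small. We have thus obtained an admissible process $(x,u)$ with
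$$\|x-x_0\|\le Cr,\qquad I(x,u)\le I(x_0,u_0)+C\delta,\qquad|u-\hat u|\le C|e|\ \text{ on }J.$$
Its control is uniformly bounded, and $V(\pi)$ is comparable to $|\pi|^2$ on bounded sets. Growth now yields
$$\int_J|\hat u-u_0|^2\,dt\le C\delta^{1/\kappa}+C|J||e|^2\le C\delta^{1/\kappa}.\qquad\square$$

Let $P_1,\dots,P_\ell$ be a basis of $\mathcal P$, with functions $\nu_1,\dots,\nu_\ell$ as in (2). Define the Lipschitz curve $q:=(y_0,P_1,\dots,P_\ell)$. For almost every $t$, let $\Theta_t$ be the linear map with components
$$\Theta_t^i(\delta y,\delta P_1,\dots,\delta P_\ell):=\delta P_i\,\dot y_0(t)-\dot P_i(t)\,\delta y.$$

**Lemma 3.2** *Let $\bar t$ and $J=[a,b]$ be as in Lemma 3.1, with $r$ reduced if necessary. Let $a<a'<b$, and let $A\subset[a,a']$ have measure $\sigma$. Then*
$$\int_{a'}^b|u_0(t)-u_0(t-\sigma)|^2\,dt\le C\min\{\sigma,|J|^2\}^{1/\kappa}.\tag{4}$$
*If $\mathcal P_{\bar t}=\mathcal P$, the same integral is at most $C(|J|^3+|\Sigma|)^{1/\kappa}$, where*
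$$\Sigma:=\int_A\Theta_t\big(q(b)-q(t)\big)\,dt-\iint_{t,t'\in A,\ t<t'}\Theta_t(\dot q(t'))\,dt\,dt'.$$

*Proof.* We run the fields $F_t$ in a new order: first those with $t\in J\setminus A$, then those with $t\in A$. Precisely, the map
$$\pi(t):=\begin{cases}a+|[a,t]\setminus A|&(t\notin A),\\ b-\sigma+|[a,t]\cap A|&(t\in A)\end{cases}$$
is a measure preserving bijection of $J$ modulo null sets. Let $\hat y$ start at $y_0(a)$ and follow the field $F_t$ at time $\pi(t)$. With the corresponding feedback control $\hat u$, this is an arc.

For $t\notin A$, Gronwall's inequality gives $\hat y(\pi(t))=y_0(t)+O(\sigma)$. Hence $|e|\le C\sigma$, and $\hat u(t-\sigma)=u_0(t)+O(\sigma)$ on $(a',b)$. By Lemma 3.1, the integral in (4) is at most
$$C\big(|J||e|+e^\perp\big)^{1/\kappa}+C|J|\sigma^2.$$

With all fields evaluated at $y_0(a)$, we have
$$y_0(b)=y_0(a)+\int_JF_t\,dt+\iint_{t<t'}(\partial_yF_{t'})F_t\,dt\,dt'+O(|J|^3),$$
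and the analogous formula holds for $\hat y(b)$. The single integrals coincide. The double integrals differ only over the pairs whose order has been reversed, which form the set $\Xi:=\{(t,t')\mid t\in A,\ t'\in(t,b)\setminus A\}$. Therefore
$$e=\iint_\Xi\big[M(t)\dot y_0(t')-M(t')\dot y_0(t)\big]\,dt\,dt'+O(|J|^3).$$
In particular $|e|\le C|J|^2$, which proves (4). Since $\dot P_i=-P_iM$ and $P_i$ varies by $O(|J|)$ on $J$,
$$P_i(b)e=\iint_\Xi\Theta^i_t(\dot q(t'))\,dt\,dt'+O(|J|^3)=\Sigma^i+O(|J|^3).$$
This proves the second estimate. $\square$

By (4) with $J$ fixed, translation by $\sigma$ changes $u_0$ by $O(\sigma^{1/3})$ in the squared local $L^2$ norm. Thus $|u_0(t)-u_0(t')|^2|t-t'|^{-5/4}$ is locally integrable on $(t_0,t_1)^2$. By Fubini's theorem, for almost every $t$,
$$\int_{t-s}^{t+s}|u_0(t')-u_0(t)|^2\,dt'=o(s^{5/4})\qquad(s\to0).\tag{5}$$

The next lemma is a smooth substitute for analytic stratification. A function is *flat* at a point if it vanishes there together with all its derivatives.

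**Lemma 3.3** *Let $\Gamma$ be a nonempty set of points $(q,u)$ in a product of Euclidean spaces. There are a nonempty relatively open $\Gamma'\subset\Gamma$, a subfamily $\zeta$ of the coordinates of $q$, a subfamily $w$ of those of $u$, and a smooth graph*
$$(q,u)=\big(Q(\zeta,w),G(\zeta,w)\big)$$
*over an arbitrarily small open box, containing $\Gamma'$, such that:*

*(i) every smooth function of $(\zeta,w)$ that vanishes on $\Gamma'$ is flat on $\Gamma'$;*

*(ii) $Q_w$ is flat on $\Gamma'$.*

*Moreover, let $g$ be $Q$ or one of its derivatives in $\zeta$. For every $N$ and any two points of $\Gamma'$,*
$$g(\zeta',w')=g(\zeta,w)+g_\zeta(\zeta,w)(\zeta'-\zeta)+O\big(|\zeta'-\zeta|^2+|w'-w|^N\big).\tag{6}$$

*Proof.* Among the smooth embedded submanifolds that contain a nonempty relatively open subset of $\Gamma$, choose one, $Z$, of least dimension. Call that subset $\Gamma''$. Suppose that a smooth function on an open part of $Z$ vanishes on a relatively open subset of $\Gamma''$. Its differential vanishes there too, since otherwise its zero set would give a smaller submanifold. Iterating this in a chart gives (i).

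Take a point of $\Gamma''$ at which the rank of $dq$ on the tangent space of $Z$ is maximal among points of $\Gamma''$. Choose $\zeta$ to realize this rank, and complete it by $w$ to a chart of $Z$. Restrict the chart to a relatively compact box, and let $\Gamma'$ be the part of $\Gamma''$ lying in it. Maximality of the rank gives $Q_w=0$ on $\Gamma'$, and (ii) follows from (i).

Finally, by (ii) and Taylor's formula, replacing $(\zeta,w)$ by $(\zeta,w')$ changes $g$ and $g_\zeta$ by $O(|w'-w|^N)$. A first order expansion in $\zeta$ at $(\zeta,w')$ gives (6). $\square$

Let $\Gamma$ now be the essential range of $(q,u_0)$. Fix a set $T^\circ\subset(t_0,t_1)$ of full measure at whose points $(q(t),u_0(t))\in\Gamma$, $\mathcal P_t=\mathcal P$, relation (5) holds, and all the preceding almost everywhere identities hold. In the nonsingular case, include the conditions on the given multiplier.

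We call $\bar t\in T^\circ$ *tame* if there is $\varrho>0$ with the following property. For every $N$, the estimates
$$\begin{aligned}|\Theta_t(\dot q(t'))|&\le C_N\big(|t-t'|+|u_0(t)-u_0(t')|^N\big),\\|\Theta_t(q(t')-q(t))|&\le C_N\big(|t-t'|^2+|u_0(t)-u_0(t')|^N\big)\end{aligned}\tag{7}$$
hold for all $t,t'$ in the set
$$E:=\{t\in T^\circ\mid|t-\bar t|<\varrho,\ |u_0(t)-u_0(\bar t)|<\varrho\}.$$

**Lemma 3.4** *Tame points are dense. If the process is nonsingular, every point of $T^\circ$ is tame.*

*Proof.* For $t\in T^\circ$, consider the following function of the variables $(q,u)$:
$$h^i_t(q,u):=P_iF(y,u)-\nu_i(t)^*\varphi(y,u).$$
By (2), its differential at $(q(t),u_0(t))$ is $(\Theta^i_t,0)$. It is constant on the part of $\Gamma$ where the binding indices are the same as at time $t$.

Take the part of $\Gamma$ that lies over a given open interval. Near a point of it with the fewest binding indices, the set of binding indices is constant. Apply Lemma 3.3 to such a neighborhood. By the definition of essential range, there is $\bar t\in T^\circ$ with $(q(\bar t),u_0(\bar t))\in\Gamma'$. For small $\varrho$, we have $(q(t),u_0(t))\in\Gamma'$ for all $t\in E$. Write $Q_\zeta(t)$ for the derivative at this point. Property (i), applied to $h^i_t$ minus its constant value, gives
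$$\Theta_tQ_\zeta(t)=0\qquad(t\in E).$$

By (5), every $t\in E$ is a limit of points $t'\in E\setminus\{t\}$ with $|u_0(t')-u_0(t)|\le|t'-t|^{1/8}$. Using (6) along these points, with $g=Q$ and $N=16$, we find
$$\dot q(t)=Q_\zeta(t)\dot\zeta(t).$$
Consequently $\Theta_t(\dot q(t'))=\Theta_t[Q_\zeta(t')-Q_\zeta(t)]\dot\zeta(t')$ for all $t,t'\in E$. The two estimates (7) now follow from (6) with $g=Q_\zeta$ and $g=Q$, respectively.

Suppose next that the process is nonsingular, and let $\bar t\in T^\circ$. For small $\varrho$ and $t\in E$, the indices binding at $t$ are among those binding at $\bar t$. By (A2) and $H_u=0$, the vector $\mu(t)$ is close to $\mu(\bar t)$. Strict complementarity then shows that the two sets of binding indices coincide.

The equations $H_u=0$ and $\varphi_\alpha=0$, with $\alpha$ binding, have an invertible Jacobian at $\bar t$ with respect to $u$ and the binding components of $\mu$. Hence
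$$(u_0(t),\mu(t))\text{ is a smooth function of }(t,x_0(t),\rho(t))\qquad(t\in E).\tag{8}$$
In particular $u_0$ is Lipschitz on $E$, and by (2) and (A2) so is $\dot q$. Since $\Theta_t(\dot q(t))=0$, the first estimate in (7) follows. The second is Taylor's formula for $h^i_t$, which takes equal values at $(q(t),u_0(t))$ and $(q(t'),u_0(t'))$. $\square$

Let $m(\tau,s)$ be the mean of $u_0$ over $[\tau-s,\tau+s]$, and let $\mathcal E(\tau,s)$ be the mean of $|u_0-m(\tau,s)|^2$ over the same interval. Then
$$\mathcal E(\tau,s)=\frac1{4s^2}\int_0^{2s}\int_{\tau-s+\sigma}^{\tau+s}|u_0(t)-u_0(t-\sigma)|^2\,dt\,d\sigma.\tag{9}$$
We use Campanato's criterion [4]: if $0<\vartheta<1$ and $\mathcal E(\tau,s)\le Cs^{2\vartheta}$ for all $\tau$ in an open interval and all small $s$, then $u_0$ is locally Hölder continuous there with exponent $\vartheta$.

**Lemma 3.5** *The control $u_0$ is Hölder continuous near every tame point.*

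*Proof.* Let $\bar t$ be tame. Fix $\vartheta>0$ with $2\vartheta<\min\{1/4,\,3/\kappa-1\}$, and fix $N\ge2/\vartheta$. Let $s$ and $|\tau-\bar t|$ be small, and suppose that
$$\mathcal E(\tau,s)\le s^{2\vartheta},\qquad|m(\tau,s)-u_0(\bar t)|\le\varrho/2.\tag{10}$$
Let $E'$ be the set of $t\in T^\circ\cap[\tau-s,\tau+s]$ with $|u_0(t)-m(\tau,s)|\le4s^\vartheta$. Then $E'\subset E$. By Chebyshev's inequality, $E'$ omits a set of measure at most $s/8$ from $[\tau-s,\tau+s]$.

Put $a:=\tau-s$ and $a':=\tau-s/5$, and choose $b\in E'\cap[\tau+s/5,\tau+s]$. For each $\sigma\le2s/5$ there is a set $A\subset E'\cap[a,a']$ of measure $\sigma$. By (7), the first integrand in $\Sigma$ is $O(s^2)$ and the second is $O(s)$. Hence $|\Sigma|\le Cs^3$. Lemma 3.2 and (9) give, for small $s$,
$$\mathcal E(\tau,s/5)\le Cs^{3/\kappa-1}\le(s/5)^{2\vartheta}.$$
Moreover, $|m(\tau,s/5)-m(\tau,s)|\le\sqrt5\,s^\vartheta$.

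By (5), if $s_0$ is small then $\mathcal E(\tau,s_0)\le s_0^{2\vartheta}$ and $|m(\tau,s_0)-u_0(\bar t)|\le s_0^\vartheta$ for all $|\tau-\bar t|\le s_0$. The increments of the means sum to $O(s_0^\vartheta)$. By induction, (10) therefore holds for all these $\tau$ at every scale $s=5^{-j}s_0$. Campanato's criterion applies. $\square$

The last lemma will take us from Hölder continuity to smoothness. It concerns an arbitrary smooth system without constraints.

**Lemma 3.6** *Let $(y_0,u_0)$ solve $\dot y=F(y,u)$ on $J=[a,b]$, where $F$ is smooth near this trajectory. Suppose that $u_0$ is Hölder continuous and is $C^\infty$ on no subinterval. For every $N\ge2$ there are bounded measurable $v_1,\dots,v_{N-1}$, with $v_1\ne0$ in $L^2$, such that the control $u_0+\sum_i\epsilon^iv_i$ steers $y_0(a)$ to $y_0(b)+O(\epsilon^N)$.*

*Proof.* We may adjoin time to the state. We may also pass to a subinterval and extend the $v_i$ by zero. We argue by induction on $N$, for all systems simultaneously. For $N=2$, take $v_1$ in the kernel of the linearized end-point map $\mathcal L$, which has finite rank.

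Assume the statement for $N$. Consider the solutions of $\dot P=-PF_y$ with $PF_u=0$ on $J$. Their values at $b$ form the annihilator of the range of $\mathcal L$. Their dimension cannot decrease when $J$ shrinks, so we may assume that it is the same on every subinterval. Let $P_1,\dots,P_\ell$ be a basis. The curve $q=(y_0,P_1,\dots,P_\ell)$ solves a smooth system $\dot q=X(q,u_0)$.

Apply Lemma 3.3 to the image of $(q,u_0)$. The set $\Gamma'$ corresponds to a relatively open set of times, on which we write $(\zeta_0,w_0)$ for the coordinates of the curve. Since $w_0$ is Hölder continuous, (6) gives
$$\frac d{dt}\,g(\zeta_0,w_0)=g_\zeta(\zeta_0,w_0)\dot\zeta_0\tag{11}$$
for $g=Q$ and for each of its derivatives in $\zeta$. Let $Y(\zeta,w)$ be the $\zeta$-component of $X(Q,G)$. The functions
$$Q_w,\qquad X(Q,G)-Q_\zeta Y,\qquad(P_iF_u)(Q,G)$$
vanish on $\Gamma'$, and so they are flat there. Shrink $J$ so that its image lies in $\Gamma'$.

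The pair $(\zeta_0,w_0)$ solves $\dot\zeta=Y(\zeta,w)$. If $w$ were absent, or if $w_0$ were smooth on a subinterval, then $\zeta_0$ and $u_0=G(\zeta_0,w_0)$ would be smooth there. The induction hypothesis therefore applies to this system. It gives $(\zeta_\epsilon,w_\epsilon)$ with $\zeta_\epsilon(a)=\zeta_0(a)$ and $\zeta_\epsilon(b)=\zeta_0(b)+O(\epsilon^N)$.

We now work with formal Taylor series in $\epsilon$. Put $u_\epsilon:=G(\zeta_\epsilon,w_\epsilon)$ and $q_\epsilon:=Q(\zeta_\epsilon,w_\epsilon)$, and write $q_\epsilon=(y_\epsilon,P_{1\epsilon},\dots,P_{\ell\epsilon})$. Since $Q_w$ is flat,
$$q_\epsilon=\sum_j\frac1{j!}\,\partial_\zeta^jQ(\zeta_0,w_0)(\zeta_\epsilon-\zeta_0)^j.$$
Thus $q_\epsilon(a)=q(a)$ and $q_\epsilon(b)=q(b)+O(\epsilon^N)$. Differentiating termwise by (11), and using the other two flat functions, we obtain
$$\dot q_\epsilon=(Q_\zeta Y)(\zeta_\epsilon,w_\epsilon)=X(q_\epsilon,u_\epsilon),\qquad P_{i\epsilon}F_u(y_\epsilon,u_\epsilon)=0.$$
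It follows that
$$\frac d{dt}\big(P_{i\epsilon}\,\partial_\epsilon y_\epsilon\big)=P_{i\epsilon}F_u\,\partial_\epsilon u_\epsilon=0,$$
and hence $P_{i\epsilon}(b)\,\partial_\epsilon y_\epsilon(b)=0$.

Write $y_\epsilon(b)=y_0(b)+\epsilon^Nc+\cdots$. The lowest order term of the last identity gives $P_i(b)c=0$ for all $i$. So $c=\mathcal Lv$ for some bounded $v$. Truncate $u_\epsilon-\epsilon^Nv$ after the term of degree $N$. The true solution for this control depends smoothly on $\epsilon$, and its Taylor series is the formal solution. Its end-point error is therefore $O(\epsilon^{N+1})$. The first order coefficient of the control is nonzero, because its $w$-components are those of $w_\epsilon$. $\square$

*Proof of Theorem 2.1.* (a) By Lemmas 3.4 and 3.5, every interval contains one on which $u_0$ is Hölder continuous. Suppose that $u_0$ is smooth on no subinterval of the latter. Shrink it to a compact interval $J$ on which the binding indices are constant and to which Lemma 3.1 applies.

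By (A2), after shrinking once more, the binding constraints can be solved as $u=G(y,w)$, where $w$ is a subfamily of the coordinates of $u$. The remaining constraints are strict nearby. As in the proof of Lemma 3.6, the control $w_0$ of the system $\dot y=F(y,G(y,w))$ is smooth on no subinterval. That lemma, with $N=6$, gives arcs satisfying
$$|e|\le C\epsilon^6,\qquad\int_J|\hat u-u_0|^2\,dt\ge\epsilon^2/C.$$
Lemma 3.1 then gives $\epsilon^2\le C\epsilon^{6/\kappa}$ for all small $\epsilon>0$. This is impossible because $\kappa<3$. Hence every interval contains one on which $u_0$ is smooth.

(b) Let $\bar t\in T^\circ$. By Lemmas 3.4 and 3.5, $u_0$ has a continuous representative near $\bar t$. By (5), this representative takes the value $u_0(\bar t)$ at $\bar t$. So (8) holds almost everywhere near $\bar t$, and $(x_0,\rho)$ solves a smooth differential equation there. Thus $u_0$ is smooth near every point of $T^\circ$.

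(c) Apply (4) with $J=[\tau-s,\tau+s]$, $a'=a+\sigma$ and $A=[a,a']$. By (9), $\mathcal E(\tau,s)\le Cs^{2/\kappa-1}$ near every interior point. Campanato's criterion gives the result. $\square$

## 4. Proof of Theorem 2.2

We build $L$ from a tree of wells in the control variable. Each well is dug in a plateau of its parent and is optimal only during a short time interval. Moving to a plateau increases $u^2$, and the end-point constraint makes such a move expensive.

Enumerate as $(T_j,\varsigma_j)$, $j\ge1$, all pairs consisting of an open subinterval of $(0,1)$ with rational ends and a sign. For $j\ge0$ we shall choose numbers $\tau_j,h_j,b_j,r_j,\varepsilon_j$ and set
$$J_j:=(\tau_j-h_j,\tau_j+h_j),\qquad g_j(t):=(t-\tau_j)^2-h_j^2,\qquad a_j:=\varsigma_jb_j,$$
$$\Omega_j:=[b_j-2r_j,\,b_j+4r_j],\qquad\Omega_j':=(b_j+2r_j,\,b_j+3r_j).$$
Once $b_j$ and $r_j$ are known, we fix smooth functions $0\le\chi_j\le1$ and $\beta_j\ge0$ such that
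$$\chi_j(u)=\begin{cases}1&\text{if }b_j-r_j\le|u|\le b_j+3r_j,\\0&\text{if }|u|\notin\Omega_j,\end{cases}\qquad\beta_j(u)=\begin{cases}(u-a_j)^2&\text{if }|u|\le b_j+r_j,\\0&\text{if }|u|\ge b_j+2r_j.\end{cases}$$

Start with $J_0=(-1,2)$, $\Omega_0=[1,2]$ and $\varsigma_0=\varepsilon_0=1$. At stage $j\ge1$, make the following choices in order.

1. Choose $\tau_j\in T_j$ different from the ends of $J_0,\dots,J_{j-1}$. The *parent* of $j$ is the largest $p<j$ with $\tau_j\in J_p$.

2. Choose $b_j$ and $r_j>0$ so that $\Omega_j\subset\Omega'_p$ and $\Omega_j$ is disjoint from $\Omega_i$ for every earlier child $i$ of $p$.

3. Choose $\varepsilon_j\in(0,1]$ with $\varepsilon_j(\|\chi_j\|_{C^j}+\|\chi_j\beta_j\|_{C^j})\le2^{-j}$. Put
$$m_j:=\min_{i\le j}\varepsilon_ir_i^2,\qquad C_j:=18(16j+33)/m_j^2.$$

4. Choose $0<h_j\le h_{j-1}/4$ so small that $J_j\subset T_j$, that $J_j$ contains no end of an earlier interval, and that
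$$C_jh_j\le1/j,\qquad\omega(C_j\delta)\le\delta^3\quad(0\le\delta\le h_j).\tag{12}$$

The last choice is possible because $C_j$ does not depend on $h_j$ and $\omega(s)=o(s^3)$.

By induction, for $j<i$ we have $J_i\subset J_j$ if $j$ is an ancestor of $i$, and $J_i\cap J_j=\emptyset$ otherwise. In the first case $\Omega_i\subset\Omega_j'$, and in the second $\Omega_i\cap\Omega_j=\emptyset$.

Define
$$L(t,u):=\sum_{j\ge0}\varepsilon_j\chi_j(u)\big(g_j(t)+\beta_j(u)\big).$$
This function is $C^\infty$ by step 3. Since $\sum h_j<\infty$, the disjoint sets
$$E_i:=[0,1]\cap J_i\setminus\bigcup_{j>i}J_j$$
cover almost all of $[0,1]$. Set
$$u_0:=a_i\ \text{ on }E_i,\qquad x_0(t):=\int_0^tu_0^2,\qquad\xi_1:=x_0(1).$$
For $i\ge1$ we have $E_i\subset T_i$ and $|E_i|\ge2h_i-2h_i/3>0$. Since $1\le b_i\le2$, this proves (c).

**Lemma 4.1** *Let $t\in E_i$ and $\Delta L:=L(t,u)-L(t,a_i)$. Then $\Delta L\ge0$ for all $u$, and*
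$$\begin{aligned}\Delta L&=\varepsilon_i(u-a_i)^2&&\text{if }|u-a_i|\le r_i,\\ \Delta L&\ge\varepsilon_i\min\{|g_i(t)|,(u-a_i)^2\}&&\text{if }|u|\le b_i+r_i.\end{aligned}$$

*Proof.* Let $\psi_j:=\chi_j(g_j+\beta_j)-\min\{g_j,0\}$. This function is nonnegative. For $t\notin J_j$ it equals $\chi_j(g_j+\beta_j)$, and for $t\in J_j$ it equals $(1-\chi_j)|g_j|+\chi_j\beta_j$.

Let $t\in E_i$ and $|u-a_i|\le r_i$. If $j$ is an ancestor of $i$, then $t\in J_j$ and $|u|\in\Omega_j'$, so $\psi_j=0$. For every other $j\ne i$ we have $t\notin J_j$ and $|u|\notin\Omega_j$, so again $\psi_j=0$. Finally, $\psi_i=(u-a_i)^2$.

In particular, all the $\psi_j$ vanish at $(t,a_i)$. Therefore $\Delta L=\sum_j\varepsilon_j\psi_j(t,u)\ge\varepsilon_i\psi_i(t,u)$ for every $u$, and the three assertions follow. $\square$

*Proof of Theorem 2.2.* If $\lambda_0=0$, then $H_u=2\rho u_0=0$ forces $\rho=0$, so the process is normal. By Lemma 4.1, $\lambda_0=1$ and $\rho=0$ form a multiplier with $H_{uu}=-2\varepsilon_i<0$ on $E_i$. This proves (a).

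Let $(x,u)$ be admissible, and put
$$\Delta I:=I(x,u)-I(x_0,u_0)\ge0,\qquad d:=\|\dot x-\dot x_0\|_{L^1}+\|u-u_0\|_{L^1}.$$
We claim that, for every $j\ge1$,
$$h_{j+1}\le\delta\le1\ \text{ and }\ \Delta I\le\delta^3\quad\Longrightarrow\quad d\le C_j\delta.\tag{13}$$

Let $B$ be the set of times that lie in some $J_i$ with $i>j$, or within $\delta$ of an end of one of $J_0,\dots,J_j$. Then $|B|\le(4j+7)\delta$. Outside $B$ we have $t\in E_i$ for some $i\le j$, and $|g_i(t)|\ge\delta^2$. Let
$$\Lambda:=\bigcup_i\{t\in E_i\mid|u(t)|\le b_i+r_i\}.$$
On $\Lambda$ we have $|u|+|u_0|\le4$. By Lemma 4.1, at each point of $\Lambda\setminus B$ either $\Delta L\ge m_j|u-u_0|^2$ or $\Delta L\ge m_j\delta^2$. Hence
$$\int_\Lambda|u-u_0|\,dt\le4|B|+\Big(\frac{\Delta I}{m_j}\Big)^{1/2}+\frac{4\,\Delta I}{m_j\delta^2}\le\frac{(16j+33)\delta}{m_j}=:Y.$$

The end-point condition gives $\int_0^1(u^2-u_0^2)\,dt=0$, and $u^2>u_0^2$ outside $\Lambda$. Consequently
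$$\|\dot x-\dot x_0\|_{L^1}=2\int_\Lambda(u_0^2-u^2)_+\,dt\le8Y.$$
Outside $\Lambda\cup B$ we have $|u|-|u_0|\ge m_j$, and so $|u-u_0|\le(u^2-u_0^2)/m_j$. On $B\setminus\Lambda$ we have $|u-u_0|\le4+(u^2-u_0^2)$. Therefore
$$\|u-u_0\|_{L^1}\le Y+4|B|+8Y/m_j\le10Y/m_j.$$
Adding the two estimates gives $d\le18Y/m_j=C_j\delta$, which is (13).

If $\Delta I=0$, then (12) and (13) give $d\le C_jh_j\le1/j$ for all $j$. So $d=0$, and the minimum is unique. If $0<\Delta I\le h_1^3$, put $\delta:=(\Delta I)^{1/3}$ and choose $j\ge1$ with $h_{j+1}\le\delta\le h_j$. Then
$$\omega(d)\le\omega(C_j\delta)\le\Delta I.$$
Finally, $d\le12$ for every admissible process, because $\int_0^1u^2\,dt=\xi_1\le4$. This covers the case $\Delta I>h_1^3$. Hence (b) holds with $\theta:=\min\{1,\,h_1^3/(1+\omega(12))\}$. $\square$

## 5. Conclusions

For $C^\infty$ problems with regular mixed constraints, the order of growth governs how irregular the control of a normal strong minimum can be. Below order two, the control is continuous in the interior of the time interval. In particular, this applies to every such minimum certified by [10, Theorem 2.1]. Below order three, the control may jump but is smooth on an open dense set, which has full measure in the nonsingular case. Above order three, it may be essentially discontinuous everywhere, even with one state, one control and $H_{uu}<0$ almost everywhere.

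Two questions remain open. We have not decided the case of exactly cubic growth. We also do not know whether the open set in Theorem 2.1(a) must have full measure when the process is singular.
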